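\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\epsmin}{\varepsilon_{\min}}
\newcommand{\sigmax}{\sigma_{\max}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{One Token at a Time:\\[2pt]
\large A Short Proof of Prevalence Bounds for Edited Watermarked Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
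A watermark test finds some of the watermarked documents in a corpus, and editing hides an unknown number of others. Ye (2026) showed what can still be learned for Gumbel-max and green-list (KGW) watermarks. Budgets on retention, substitution and next-token confidence give a lower envelope for the power of the test, and the envelope determines a sharp interval for the watermarked share. We give a simpler, self-contained proof, from the sampling rules to the interval, with the same constants. Each scheme is reduced to two inequalities about a single token, after which one argument serves both. Changing a document one position at a time gives the envelope and also its strict separation from the null. The proof needs no extreme points, no quantile coupling and no construction in $n$ dimensions. It also gives the sharp interval when substitutions push the envelope below the null.
\end{abstract}

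\section{Introduction}\label{sec:intro}

An auditor who holds a watermark key \citep{aaronson2023,kirchenbauer2023} can compute a $p$-value for every document in a corpus and ask what share of the corpus the watermarked model wrote. An excess of small $p$-values bounds this share from below. To bound it from above, the auditor must know that watermarked documents produce small $p$-values often enough, even after editing.

\citet{ye2026} derives such a guarantee, called a power envelope, from the sampling rule, and then determines exactly which shares are compatible with it. The result is Theorem~1 of that paper, together with Propositions~1 and~2, which supply its hypotheses for the two schemes. Passing from the envelope to the interval is brief. The work lies in the envelope and in showing that it is strictly above the null, which takes four lemmas and a separate proposition for each scheme.

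We prove the whole chain again, with the same hypotheses and conclusions. We use only elementary probability and convexity in one variable. Citations record the origin of ideas, and no step depends on a cited result.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A reduction to one token} (Section~\ref{sec:token}). In both schemes, the chance that a given token is emitted with a small pivot is at most a convex function of that token's probability. The worst next-token distribution then follows from a term-by-term comparison. The substitution bound is a chord slope of the same function for Gumbel-max, and follows from a transposition of two tokens for KGW.
\item \textbf{One argument for the envelope and its strictness} (Section~\ref{sec:envelope}). We replace the scores of a document one by one, first by worst-case scores and then by null scores. No replacement raises the rejection probability, and the last one lowers it.
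\item \textbf{The identified set from one equivalence} (Section~\ref{sec:idset}). Validity and sharpness are obtained together. This also covers large substitution budgets, for which \citet{ye2026} gives a valid upper end without claiming sharpness.
\end{enumerate}

\paragraph{Related work.}
The model, the envelopes and the interval are due to \citet{ye2026}, whose proof is the only earlier one we know. From it we keep the two scalar convexity facts, the behaviour near zero that decides the substitution threshold, and the idea of swapping a token into the green list at the cost of a factor $1+cq$. \citet{li2025} found the least-favourable distribution for Gumbel-max through the vertices of a polytope, and \citet[Lemma~1]{su2026} treat it through Schur-convexity. Our Lemma~\ref{lem:lf} is a special case of the majorization inequality \citep{karamata1932}, proved here with one supporting line. Bounding the green probability token by token goes back to \citet[Lemma~E.1]{kirchenbauer2023}; we use a different bound, which is exact for two-point distributions. The independence of the Gumbel maximum and its location is classical \citep[see][]{maddison2014}. For watermarks, the law of the winning key appears in \citet{fernandez2023}, and the joint law of the losing keys in \citet[Lemma~1]{sander2026}. Replacing summands one at a time is the method of \citet{lindeberg1922}, and the weak comparison it gives here is standard \citep{shaked2007}. Adding a uniform variable to a count is an old device \citep{stevens1950}. Testing a mixture weight by asking whether the residual is a distribution function is the approach of \citet{genovese2004} and \citet{patra2016}, and Ye uses it too. Our contribution is the shorter route through these tools.

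\section{Setup}\label{sec:setup}

\paragraph{Watermarks and pivots.}
Let $P$ be a next-token distribution (NTP) on a finite vocabulary $V$ with $|V|\ge2$. A fresh key draw $K=(K_v)_{v\in V}$ assigns a pivot to every token, and a token $W$ is emitted.
\begin{itemize}
\item \emph{Gumbel-max.} The $K_v$ are independent and uniform on $(0,1)$, and $W$ maximizes $\xi_v=K_v^{1/P(v)}$. We set $z^{1/0}=0$ for $0<z<1$.
\item \emph{KGW.} A uniformly random set of $k=\gamma|V|\ge1$ tokens is coloured green, the other $r=|V|-k\ge1$ are red, and $K_v=\1\{v\text{ green}\}$. With logit bias $b>0$ and $c=e^b-1$,
\begin{equation}\label{eq:kgw}
\Pr(W=v\mid K)=\frac{P(v)(1+cK_v)}{1+cS},\qquad S=\sum_uP(u)K_u .
\end{equation}
\end{itemize}
Let $F_0$ be the distribution function of $K_v$. For $x\in(0,1)$ it equals $x$ for Gumbel-max. For KGW it equals $1-\gamma$, and $K_v\le x$ means that $v$ is red.

\paragraph{Human and watermarked documents.}
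A document has $n\ge1$ scored positions, with pivots $Y_1,\dots,Y_n$. Everything below is conditional on $n$. When lengths are random, this is the length-conditional assumption of \citet[Assumption~2]{ye2026}.

\begin{assumption}[Exact null]
The pivots of a human document are independent with law $F_0$.
\end{assumption}

\begin{definition}[Mechanism class]
Fix $\epsmin\in(0,1]$, $\sigmax\in[0,1-\epsmin]$ and $\delta\in(0,\frac12]$. A document in the class $\cA$ has a retention rate $\varepsilon\ge\epsmin$ and a substitution rate $\sigma\in[0,\sigmax]$, with $\varepsilon+\sigma\le1$. Given the past, which includes these rates, the earlier pivots and the current NTP $P_j$,
\begin{equation}\label{eq:model}
\Pr(Y_j\le x\mid\text{past})=(1-\varepsilon-\sigma)F_0(x)+\varepsilon\,\Pr(K_W\le x)+\sigma\,\Pr(K_{W'}\le x).
\end{equation}
On the right, $(K,W)$ is drawn with $P=P_j$, where $\max_vP_j(v)\le1-\delta$. The substitute $W'\ne W$ is conditionally independent of $K$ given $W$, and the rule that chooses it may depend on the past.
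\end{definition}

\paragraph{Document $p$-values.}
For Gumbel-max the scores are $X_j=-\log(1-Y_j)$, and we put $X_0=0$. For KGW the scores are $X_j=Y_j$, and $X_0$ is an independent uniform variable on $(0,1)$. In both cases
\[
T=X_0+X_1+\dots+X_n,\qquad p=Q(T),
\]
where $Q$ is the upper tail of $T$ under the null. These are Ye's $p$-values. For Gumbel-max, $Q$ is the gamma tail with shape $n$. For KGW with $m$ green positions, $p=\Pr(B>m)+(1-X_0)\Pr(B=m)$ with $B\sim\mathrm{Bin}(n,\gamma)$, which is the randomized binomial $p$-value.

Under the null, $T$ has a positive density on its range, which is $(0,\infty)$ for Gumbel-max and $(0,n+1)$ for KGW. So $p$ is uniform under the null, and for each $t\in(0,1)$ there is a point $\tau$ of that open interval such that $p\le t$ if and only if $T\ge\tau$.

\paragraph{Target.}
Let $\pi_n$ be the watermarked share among documents of length $n$, and $G_n$ the distribution function of the watermarked $p$-values. We ask what
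\[
F_n(t)=(1-\pi_n)\,t+\pi_nG_n(t),\qquad t\in[0,1],
\]
reveals about $\pi_n$.

\section{Identification}\label{sec:identification}

The two lemmas and the proposition below are proved in full in Appendix~\ref{app:proofs}.

\subsection{A least-favourable NTP and two bounds for one token}\label{sec:token}

\begin{lemma}[Least-favourable NTP]\label{lem:lf}
If $a$ is convex on $[0,1]$ with $a(0)=0$, and $\max_vP(v)\le1-\delta$, then
\[
\sum_va(P(v))\ \le\ a(1-\delta)+a(\delta)\ \le\ a(1).
\]
\end{lemma}

The middle term is the value of the sum at $P^*=(1-\delta,\delta,0,\dots,0)$. To apply the lemma, fix $x\in(0,1)$ and describe each scheme by two functions, suppressing their dependence on $x$:
\begin{align*}
&\text{Gumbel-max:}& a(q)&=q\,x^{1/q},& \ell(q)&=\frac{x-a(q)}{1-q};\\
&\text{KGW:}& a(q)&=(1-\gamma)q-p_{10}\,\psi(1-q),& \ell(q)&=\frac{r(1+cq)}{k-1+r(1+cq)}.
\end{align*}
Here $\psi(s)=cs(1-s)/(1+cs)$, and $p_{10}=kr/\{|V|(|V|-1)\}$ equals $\Pr(u\text{ green},\,v\text{ red})$ for $u\ne v$.

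\begin{lemma}[One token]\label{lem:token}
In both schemes, $a$ is convex on $[0,1]$ with $a(0)=0$ and $a(1)=F_0(x)$, and $\ell$ is nondecreasing on $[0,1)$ with $\ell(0)\ge F_0(x)$. For every token $v$, with $q=P(v)$,
\begin{align}
\Pr(K_v\le x,\ W=v)&\le a(q),\label{eq:win}\\
\Pr(K_v\le x\mid W=w)&\le\ell(q)\qquad\text{if } w\ne v\text{ and }P(w)>0.\label{eq:lose}
\end{align}
For Gumbel-max both are equalities. For KGW, \eqref{eq:win} is an equality when $P=P^*$.
\end{lemma}

Neither right side depends on how the remaining probability is spread over the other tokens. This is why convexity in one variable suffices.

\subsection{A power envelope for both schemes}\label{sec:envelope}

For $x\in(0,1)$ put
\begin{equation}\label{eq:Fbar}
\bar F(x)=(1-\epsmin-\sigmax)F_0(x)+\epsmin\{a(1-\delta)+a(\delta)\}+\sigmax\,\ell(1-\delta).
\end{equation}
For Gumbel-max this is a mixture of three distribution functions, by the equalities of Lemma~\ref{lem:token} at $P^*$. For KGW it is a constant $1-\bar\mu\in[0,1]$ and defines the Bernoulli law with mean
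\[
\bar\mu=\gamma+\epsmin\,p_{10}\{\psi(\delta)+\psi(1-\delta)\}-\sigmax\{\gamma-1+\ell(1-\delta)\}.
\]
The \emph{envelope} $h_n(t)$ is the value of $\Pr(p\le t)$ when the pivots are independent with law $\bar F$. For KGW, conditioning on the count gives
\[
h_n(t)=\sum_{m=0}^n\binom nm\bar\mu^m(1-\bar\mu)^{n-m}\min\Big\{1,\max\Big\{0,\frac{t-\Pr(B>m)}{\Pr(B=m)}\Big\}\Big\}.
\]
These are exactly the envelopes of \citet{ye2026}. In that paper's notation, for Gumbel-max $a(1-\delta)+a(\delta)=F^*(x;\delta)$ and $\ell(q)=F_{\mathrm{sub}}(x;q)$. For KGW the same two quantities are $1-\gamma-\Delta_{\mathrm{KGW}}(\delta)$ and $1-g_{\mathrm{sub}}(q)$.

\begin{proposition}[Power envelope; \citealp{ye2026}, Propositions~1 and~2]\label{prop:envelope}
For both schemes, all $n\ge1$ and all $t\in(0,1)$:
\begin{enumerate}[label=(\roman*)]
\item Every document in $\cA$ has $\Pr(p\le t)\ge h_n(t)$. Equality holds if $\sigmax=0$, $\varepsilon=\epsmin$ and $P_j\equiv P^*$.
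\item If $\bar F<F_0$ on $(0,1)$, then $h_n(t)>t$.
\item For KGW, the condition in (ii) is equivalent to $\bar\mu>\gamma$. For Gumbel-max it is equivalent to $\sigmax\le\epsmin\delta/(1-\delta)$ when $\delta<\frac12$, and to $\sigmax<\epsmin$ when $\delta=\frac12$. In particular it holds whenever $\sigmax=0$.
\end{enumerate}
\end{proposition}

\subsection{Sharp identified set}\label{sec:idset}

Let $\cG_n$ consist of the distribution functions $G$ on $[0,1]$ with $G\ge h_n$ on $(0,1)$. By Proposition~\ref{prop:envelope}(i), it contains the $p$-value law of any mixture of documents in $\cA$. The \emph{identified set} consists of all $\pi\in[0,1]$ such that $F_n(t)\equiv(1-\pi)t+\pi G(t)$ for some $G\in\cG_n$. Write
\[
\theta(t)=\frac{F_n(t)-t}{h_n(t)-t}\qquad\text{for }t\in(0,1)\text{ with }h_n(t)\ne t.
\]

\begin{theorem}[Identified set]\label{thm:idset}
Suppose that $G_n\in\cG_n$ and that $F_n$ is absolutely continuous with density $f_n$. If $h_n(t)>t$ on $(0,1)$, the identified set for $\pi_n$ is
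\[
\Big[\,1-\essinf f_n,\ \ \min\big\{1,\ \inf_{0<t<1}\theta(t)\big\}\Big].
\]
Without that condition on $h_n$, it is
\[
\Big[\max\big\{1-\essinf f_n,\ \sup_{t:\,h_n(t)<t}\theta(t)\big\},\ \ \min\big\{1,\ \inf_{t:\,h_n(t)>t}\theta(t)\big\}\Big],
\]
where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.
\end{theorem}

\begin{proof}
For $\pi\in[0,1]$, the function $H(t)=F_n(t)-(1-\pi)t$ is absolutely continuous, with $H(0)=0$ and $H(1)=\pi$. So $H=\pi G$ for some $G\in\cG_n$ if and only if $H$ is nondecreasing and $H\ge\pi h_n$ on $(0,1)$. (At $\pi=0$ both statements say $H\equiv0$.) These two conditions read
\[
\pi\ge1-\essinf f_n,\qquad \pi\{h_n(t)-t\}\le F_n(t)-t\quad\text{for all }t\in(0,1).
\]
The first implies $\pi\ge0$. Where $h_n(t)=t$, the second does not involve $\pi$, and it holds because it holds for $\pi_n$. Elsewhere, divide by $h_n(t)-t$.
\end{proof}

The first interval is Theorem~1 of \citet{ye2026}, for both schemes. The second shows that the upper end proposed there for large substitution budgets is sharp.

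\section{Discussion}\label{sec:discussion}

\paragraph{What is simpler.}
Table~\ref{tab:compare} compares the two proofs. The largest saving is in strictness. After the other $n-1$ scores have been made null, only one score remains to be compared, and that comparison takes place on the real line. The substitution bounds also shorten, because neither needs the conditional law of the whole key draw. One step is added, the KGW case of \eqref{eq:win}. It takes the place of an optimization over the simplex and lets the two schemes share Lemma~\ref{lem:lf}. The proof of Theorem~\ref{thm:idset} from the envelope was already short, and there we only merge its two directions.

\begin{table}[ht]
\centering
\caption{The steps from the sampling rule to the identified set.}
\label{tab:compare}
\small
\begin{tabular}{p{3cm}p{6.5cm}p{5.2cm}}
\toprule
step & \citet{ye2026} & here\\
\midrule
worst NTP & vertices of the capped simplex, with an optimization for each scheme & one termwise comparison\\[3pt]
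substitution, Gumbel-max & conditional joint law of the winning and losing keys, then an integral & subtract the emission probability from the null probability\\[3pt]
substitution, KGW & conditioning on the emitted colour, degenerate cases, a biregular graph & one transposition, summed over tokens\\[3pt]
envelope & recursive quantile coupling; monotonicity of the randomized $p$-value & replace one score at a time\\[3pt]
$h_n(t)>t$ & an open set in $(0,1)^n$ for Gumbel-max; likelihood-ratio order for KGW & the last replacement\\[3pt]
identified set & validity and sharpness separately & one equivalence\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
The scope is that of the original result. Sharpness refers to $\cG_n$, which is larger than the set of alternatives that $\cA$ generates, and edits outside \eqref{eq:model}, such as paraphrasing, are not covered. The finite-sample bounds and confidence sequences of \citet{ye2026} take the envelope as an input. They can rest on Proposition~\ref{prop:envelope}, and we have not changed their concentration arguments.

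\section*{Statements}
\paragraph{Code and data.} No proof relies on computation or data.
\paragraph{Use of AI tools.} The text and proofs were written by an AI model, Claude.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:lf}.}
Order the probabilities as $q_1\ge q_2\ge\cdots$, so that $0<q_2\le q_1\le1-\delta$. Subtracting $\lambda q$ from $a(q)$ lowers all three expressions by $\lambda$. Taking for $\lambda$ the slope of a supporting line at $q_2$, we may assume that $a$ is nonincreasing on $[0,q_2]$ and nondecreasing on $[q_2,1]$. Then
\[
a(q_1)\le a(1-\delta),\qquad a(q_2)\le a(\delta),\qquad a(q_i)\le a(0)=0\quad(i\ge3).
\]
Adding gives the first inequality. The second follows from $a(q)\le q\,a(1)$. \qed

\paragraph{Proof of Lemma~\ref{lem:token}.}
\emph{Gumbel-max.} The function $a$ is continuous on $[0,1]$, with $a(0)=0$, $a(1)=x$ and $a''(q)=x^{1/q}(\log x)^2/q^3>0$. Its chord over $[q,1]$ has slope $\ell(q)$, so $\ell$ increases from $\ell(0)=x$.

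Since $\Pr(\xi_u\le s)=s^{P(u)}$, for any $A\subseteq V$ with $P(A)>0$, any $u\in A$ and $y\in[0,1]$,
\[
\Pr\Big(\xi_u=\max_{i\in A}\xi_i\le y\Big)=\int_0^yP(u)s^{P(u)-1}\,s^{P(A)-P(u)}\,ds=\frac{P(u)}{P(A)}\,y^{P(A)}.
\]
Take $A=V$ and $u=v$. Then $y=x^{1/q}$ gives equality in \eqref{eq:win}, and $y=1$ gives $\Pr(W=v)=q$. Next take $A=V\setminus\{v\}$. The product form shows that the maximizer $J$ over $A$ is independent of the maximum $M$, and the pair $(J,M)$ is independent of $K_v$. Now $\{W=w\}=\{J=w\}\cap\{W\ne v\}$, and the last event is determined by $(K_v,M)$. Hence
\[
\Pr(K_v\le x\mid W=w)=\Pr(K_v\le x\mid W\ne v)=\frac{x-a(q)}{1-q}.
\]

\emph{KGW.} The function $\psi(s)=(1+c)s/(1+cs)-s$ is concave and vanishes at $0$ and $1$, which gives the properties of $a$. By its formula, $\ell$ is nondecreasing and $\ell(0)=r/(|V|-1)\ge1-\gamma$.

If $v$ is red, then $S\le1-q$. Also $\E[S\,\1\{v\text{ red}\}]=p_{10}(1-q)$. So by \eqref{eq:kgw},
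\[
\Pr(v\text{ red},\,W=v)=q\,\E\Big[\Big(1-\frac{cS}{1+cS}\Big)\1\{v\text{ red}\}\Big]
\le q\Big\{1-\gamma-\frac{c\,p_{10}(1-q)}{1+c(1-q)}\Big\}=a(q).
\]
Under $P^*$ equality holds, because either $q=0$, or $S\in\{0,1-q\}$ whenever $v$ is red.

For \eqref{eq:lose}, take $u\notin\{v,w\}$. Exchanging the colours of $u$ and $v$ is a bijection from the colourings with $u$ green and $v$ red to those with $u$ red and $v$ green. It fixes $K_w$ and raises $S$ by at most $q$, so it multiplies $1+cS$ by at most $1+cq$. By \eqref{eq:kgw},
\[
\Pr(u\text{ green},\,v\text{ red}\mid W=w)\le(1+cq)\,\Pr(u\text{ red},\,v\text{ green}\mid W=w).
\]
Sum over $u$. When $v$ is red, at least $k-1$ of these tokens are green, and in any colouring at most $r$ are red. Thus $\rho=\Pr(v\text{ red}\mid W=w)$ satisfies $(k-1)\rho\le r(1+cq)(1-\rho)$, which is $\rho\le\ell(q)$. \qed

\paragraph{Proof of Proposition~\ref{prop:envelope}.}
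(i) Sum \eqref{eq:win} over $v$ and apply Lemma~\ref{lem:lf}. Average \eqref{eq:lose} over the values $(w,v)$ of $(W,W')$, using that $W'$ is independent of $K$ given $W$. This gives
\[
\Pr(K_W\le x)\le a(1-\delta)+a(\delta),\qquad \Pr(K_{W'}\le x)\le\ell(1-\delta).
\]
The first bound is at most $F_0(x)$ and the second is at least $F_0(x)$. Once they are inserted in \eqref{eq:model}, lowering $\varepsilon$ to $\epsmin$ and raising $\sigma$ to $\sigmax$ can therefore only increase the right side. So
\begin{equation}\label{eq:dom}
\Pr(Y_j\le x\mid\text{past})\le\bar F(x),\qquad x\in(0,1).
\end{equation}

Let $\bar X_1,\dots,\bar X_n$ be the scores of independent pivots with law $\bar F$, drawn independently of the document and of $X_0$. In the sum $T$, replace $X_j$ by $\bar X_j$ for $j=n,\dots,1$ in turn. At step $j$ the other summands total
\[
R=X_0+\dots+X_{j-1}+\bar X_{j+1}+\dots+\bar X_n,
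\]
which is a function of the past and of variables independent of the document. Scores increase with pivots, so conditioning on these variables and the past, and using \eqref{eq:dom}, gives
\[
\Pr(X_j\ge\tau-R)\ \ge\ \Pr(\bar X_j\ge\tau-R).
\]
Thus no step raises the probability that the sum reaches $\tau$. This probability starts at $\Pr(p\le t)$ and ends at $h_n(t)$. In the stated equality case \eqref{eq:dom} is an equality by Lemma~\ref{lem:token}, and so is every step.

(ii) Continue by replacing $\bar X_n,\dots,\bar X_1$ with independent null scores $X'_n,\dots,X'_1$. Since $\bar F\le F_0$, again no step raises the probability, which now ends at $t$. The last step lowers it by $\E D(\tau-R)$, where
\[
R=X_0+X'_2+\dots+X'_n,\qquad D(s)=\Pr(\bar X_1\ge s)-\Pr(X'_1\ge s)\ge0 .
\]
For Gumbel-max, $D>0$ on $(0,\infty)$, and $\Pr(R<\tau)>0$ because $\tau>0$ and $R$ is a sum of $n-1$ independent exponentials (zero if $n=1$). For KGW, $D>0$ on $(0,1)$, and $\Pr(\tau-1<R<\tau)>0$ because $0<\tau<n+1$ and $R$ has a positive density on $(0,n)$. In both cases $h_n(t)-t\ge\E D(\tau-R)>0$.

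(iii) For KGW, $F_0-\bar F=\bar\mu-\gamma$ on $(0,1)$. For Gumbel-max, with $q=1-\delta$, \eqref{eq:Fbar} rearranges to
\[
x-\bar F(x)=\Big(\epsmin-\frac{q}{\delta}\,\sigmax\Big)\big(x-x^{1/q}\big)+\epsmin\,\delta\,\big(x^{1/q}-x^{1/\delta}\big).
\]
The factor $x-x^{1/q}$ is positive, and is asymptotic to $x$ as $x\to0$. The last term is $o(x)$; it is positive if $\delta<\frac12$ and zero if $\delta=\frac12$. So the sum is positive throughout $(0,1)$ exactly when the first coefficient is nonnegative (for $\delta<\frac12$) or positive (for $\delta=\frac12$). \qed

\end{document}
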